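# Sharp Bounds on the Number of Latent Vectors Needed to Guarantee Memorization in GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Adversarial Network (GAN) that copies its $n$ training points on $m$ training latent vectors need not copy them on fresh latent vectors. Nagarajan, Raffel and Goodfellow showed that uniform convergence for this learning task has error $\Omega(n/m)-O(1/\sqrt m)$, provided the learner satisfies a regularity condition. We remove the condition and raise the bound to the optimal order $\sqrt{n/m}$, with high probability over the data and the latent vectors. We also find the optimal leading constant, $1/\sqrt{2\pi}$. For fully connected ReLU generators with $d\le n$ outputs and latent dimension between $2$ and $d$, the error is larger: the best possible order over all widths and depths is $\min\{1,\sqrt{nd/m}\}$, up to a logarithm.

## 1 Introduction

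The objective of a GAN [6] is optimized by a generator that replays the training set. During training, however, the generator is evaluated on only finitely many latent vectors. Nagarajan et al. [8] observed that memorization is therefore a learning problem, which they called $\mathscr L_{\rm mem}$: copying on the training latent vectors has to generalize to the rest of the latent space.

Their main result [8, Theorem 2.1] bounds the uniform convergence error of this task from below by

$$\Omega(n/m)-O\big(\sqrt{\log(1/\delta)/m}\big)\tag{1}$$

with probability $1-\delta$, for $n$ datapoints and $m$ latent vectors. This bound is vacuous once $m\gg n^2$. It also relies on their Regularity Condition I, which says that the learner keeps its assignment of latent vectors to datapoints when the datapoints are perturbed. They further suggest that an architecture may need $\Omega(Kn)$ latent vectors, where $K$ is the latent dimension, but derive this only from a hypothesis about its inductive bias.

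We prove the following.

1. Every generator class that fits the data has uniform convergence error $\Omega(\sqrt{n/m})$, with no regularity condition. The order and the leading constant are optimal.
2. Every fully connected ReLU architecture that fits $d$-dimensional data has error $\tilde\Omega(\min\{1,\sqrt{nd/m}\})$ when $2\le K\le d\le n$. This is optimal up to a logarithm.
3. For deep ReLU architectures, doubling the width admits a generator that fits the data and yet produces non-copies with probability $\tilde\Omega(\min\{1,nd/m\})$.

**Related Work.** The closest work is [8]. We use its model, and its idea of testing a generator trained on one dataset against another dataset. We know of no later improvement of (1). Generalization analyses of GANs [2, 15, 17] mainly concern the discriminator and the number of real samples. Isoperimetric arguments [10, 12] show that a generator with a small Lipschitz constant must place mass between separated modes. Our bounds do not involve a Lipschitz constant.

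Classical VC lower bounds start from a shattered set and choose a hard distribution on it. Here the distribution is given, and the loss class need not shatter a large set for any particular dataset. Our substitute is a redrawing inequality, which is the Jensen step of the forking lemma in cryptography [4, 9], combined with a ghost sample [13]. The constant $1/\sqrt{2\pi}$ is familiar from estimating a discrete distribution in total variation [7]. For networks, we use the sign-pattern counting of [1, 3], the approximation theorem of Shen et al. [11], and a two-layer construction in the spirit of [5]. Yang et al. [16] showed by a dimension count that representing all piecewise linear curves in $\mathbb R^d$ with $n$ given breakpoints takes $\Omega(nd)$ parameters. We need a counterpart for approximate fitting of random data.

### 1.1 Preliminaries

Let $S=(x_1,\dots,x_n)$ be i.i.d. datapoints. Independently, let $Z=(z_1,\dots,z_m)$ be i.i.d. latent vectors with law $P$ on $\mathbb R^K$ and empirical law $P_Z$. As in [8], datapoints are compared through an embedding $h$ into $\mathbb R^d$, and $r=m/n$ is an integer. The quantities $n,m,d$ are called $m_{\rm data},m_{\rm latent},K'$ there.

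We suppress $h$ and write $\|x-x'\|$ for $\|h(x)-h(x')\|_2$. Fix $\alpha>0$. Let $B(x)$ be the closed ball of radius $\alpha$ around $x$, and let $U(S)=\bigcup_iB(x_i)$. An output is a *copy* if it lies in $U(S)$.

The data distribution enters our first theorem only through

$$q=\sup_y\Pr_x[\|x-y\|\le2\alpha],\qquad \Lambda=\ln\frac1{nq}.$$

In [8], $h(x)$ is uniform on $[-1,1]^d$, so the volume of a Euclidean ball gives

$$q\le\big(\sqrt{2\pi e}\,\alpha/\sqrt d\big)^d.\tag{2}$$

Their assumptions that $\alpha$ is constant and $d=\Omega(\log n)$ therefore give $n^2q\to0$ and $\Lambda\to\infty$.

The letters $c,C$ denote positive universal constants, which may change between occurrences and are not optimized. Learners and suprema are assumed measurable.

## 2 Guaranteeing GAN-memorization requires more latent vectors

**The generator learning task.** A generator $G$ *fits* $(S,Z)$ if $[m]$ can be split into blocks $J_1,\dots,J_n$ of size $r$ such that $G(z_j)\in B(x_i)$ for all $j\in J_i$. This is the matching of empirical distributions used in [8]. A *learner* is any rule that selects a generator $G^\star$ from a class $\mathcal G$ given $(S,Z)$. The quantity bounded in (1) is

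$$\Delta(S,Z)=\sup_{G\in\mathcal G}\Big|P\big(G^{-1}(U(S))\big)-P_Z\big(G^{-1}(U(S))\big)\Big|.$$

Our main result says that fitting alone forces $\Delta$ to be large.

**Theorem 2.1.** *The following hold for every generator class, every learner, and all data and latent distributions.*

*(a) Suppose $n\ge3$ and $\Lambda\ge C$. With probability at least $1-n^2q-3e^{-cn}$ over $(S,Z)$, either $G^\star$ does not fit $(S,Z)$ or*

$$\Delta(S,Z)\ge c\sqrt{n/m}.$$

*(b) For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. Suppose $n,\ m/n,\ \Lambda\ge C_\epsilon$. With probability at least $1-n^2q-3e^{-\epsilon^2n/36}$, either $G^\star$ does not fit $(S,Z)$ or*

$$\Delta(S,Z)\ge(1-\epsilon)\sqrt{\frac{n}{2\pi m}}.$$

In $\mathscr L_{\rm mem}$ the learner always fits, so the first alternative never occurs. Certifying memorization to a small accuracy $\varepsilon$ through $\Delta$ thus takes $\Omega(n/\varepsilon^2)$ latent vectors, whereas (1) yields at best $\Omega(n/\varepsilon)$.

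Under Regularity Condition I, the order $\sqrt{n/m}$ follows from a routine sharpening of the proof in [8], for every dataset that proof covers (Appendix A.1). The difficulty is to do without the condition, since the learner may then rearrange the whole latent space whenever one datapoint moves. Section 3 shows that a set of exceptional datasets must then be allowed.

**ReLU generators.** We next show that neural networks pay an additional factor of the dimension. Let $\mathcal N(W,L)$ be the class of fully connected ReLU networks $\mathbb R^K\to\mathbb R^d$ with $L\ge1$ hidden layers of width $W$, an affine output layer, and unrestricted weights. The *network setting* consists of these assumptions:

- $h$ is the identity and the data are uniform on $[-1,1]^d$;
- $P$ is standard Gaussian or uniform on $[-1,1]^K$;
- $n\ge C$, $\ 2\le K\le d$, $\ \ln n\le d\le n$, and $\alpha\le\sqrt d/100$.

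Put $\lambda=\ln(\sqrt d/\alpha)$ and $\kappa=\min\{1,\lambda/\ln n\}$. We always have $\kappa\ge1/\ln n$. If $\alpha$ is constant and $d=n^{\Omega(1)}$, then $\kappa=\Omega(1)$. Call an architecture *adequate* if it contains a generator fitting $(S,Z)$ with probability at least $1/2$.

**Theorem 2.2.** *In the network setting, let $\mathcal G=\mathcal N(W,L)$ be adequate. For every dataset $S$, with probability at least $1-e^{-cn}$ over $Z$,*

$$\Delta(S,Z)\ge c\min\Big\{1,\sqrt{\kappa nd/m}\Big\}.$$

*Conversely, for every $S$, the class $\mathcal N(2n,1)$ almost surely contains a fitting generator and has $\mathbb E_Z\Delta(S,Z)\le C\sqrt{nd\ln n/m}$.*

The supremum defining $\Delta$ includes generators that do not fit the data. For deep networks, we can also exhibit a failure by a generator that does.

**Theorem 2.3.** *In the network setting, let $\mathcal N(W,L)$ be adequate, with $L\ge2$. With probability at least $1-e^{-cn}$ over $Z$, the following holds for every $S$. If some member of $\mathcal N(W,L)$ fits $(S,Z)$, then some $G\in\mathcal N(2W,L)$ fits $(S,Z)$ and satisfies*

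$$\Pr_{z\sim P}[G(z)\notin U(S)]\ge c\min\{1,\kappa nd/m\}.$$

When $d\ge K\ln n$, we have $\kappa nd\ge Kn$. In this regime, both theorems show that a guarantee of memorization takes $\Omega(Kn)$ latent vectors, as anticipated in [8], with no hypothesis on inductive bias.

## 3 Examples

Three classes of step functions show that Theorem 2.1 is tight.

**Proposition 3.1.** *Suppose the first latent coordinate has no atoms.*

*(a) There is a class that fits every dataset almost surely and has $\mathbb E\sup_S\Delta(S,Z)\le C\sqrt{n/m}$.*

*(b) Let $n\to\infty$ and $m/(n\ln n)\to\infty$. There are classes that, with probability $1-o(1)$, fit every dataset and have $\sup_S\Delta(S,Z)\le(1+o(1))\sqrt{n/(2\pi m)}$.*

*(c) For any fixed $S_0$, there is a class that fits every dataset almost surely and has $\mathbb E\Delta(S_0,Z)\le C/\sqrt m$.*

Parts (a) and (b) match the order and the constant in Theorem 2.1. Part (c) shows that without a regularity condition, even (1) can fail at a prescribed dataset when $m=o(n^2)$.

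## 4 Conclusion

The ability to fit a random dataset forces a uniform convergence error of order $\sqrt{n/m}$ in $\mathscr L_{\rm mem}$. For ReLU generators, $n$ is replaced by roughly $nd$. Our upper and lower bounds for networks differ by a factor $O(\sqrt{\ln n/\kappa})$, which remains to be closed. Like (1), our results limit what can be guaranteed for a class. They do not determine which fitting generator gradient-based training selects.

## A Appendix

We begin with the inequality that replaces the regularity condition. Let $\omega$ be independent of $S$, and let $Y=(y_1,\dots,y_n)$ be a fresh dataset independent of both. For $I\subseteq[n]$, let $S^I$ have entries $x_i$ for $i\in I$ and $y_i$ for $i\notin I$.

**Lemma A.1.** *For any events $T_I$ determined by $(S,\omega)$,*

$$\Pr\Big[\bigcup_{I\subseteq[n]}T_I\Big]\le\sum_{I\subseteq[n]}\Pr\big[(S,\omega)\in T_I\text{ and }(S^I,\omega)\in T_I\big]^{1/2}.$$

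*Proof.* Given $\omega$ and $(x_i)_{i\in I}$, the datasets $S$ and $S^I$ are i.i.d. The joint probability is therefore the expected square of the conditional probability of $T_I$. By Jensen's inequality, this is at least $\Pr[T_I]^2$. A union bound finishes the proof. □

### A.1 The role of the regularity condition

Using Regularity Condition I, [8, Appendix A.2] constructs, for each sign vector $\sigma\in\{\pm1\}^m$, a generator that produces copies on exactly those blocks $J_i$ with $\sum_{j\in J_i}\sigma_j>0$. That proof bounds each positive block sum below by $1$. By Lemma B.1, the positive part of a block sum actually has mean at least $c\sqrt r$. The Rademacher complexity is thus at least $cn\sqrt r/m$, which replaces $n/m$ by $\sqrt{n/m}$ in (1). The proofs below do not use this construction.

### A.2 Proof of Theorem 2.1

Fix $a>0$, and put $t=a/\sqrt r$ and $\theta=5/\Lambda$. Call $S$ *separated* if all its pairwise distances exceed $2\alpha$. Separation fails with probability at most $n^2q$. It suffices to bound the probability of

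$$T=\{S\text{ is separated},\ G^\star\text{ fits }(S,Z),\ \Delta(S,Z)\le t\}.$$

Throughout, $G^\star$ is the generator learned from $(S,Z)$. Define its cells $A_i=(G^\star)^{-1}(B(x_i))$ and their masses $p_i=P(A_i)$. On $T$, the cells are disjoint and $P_Z(A_i)=1/n$. Taking $G=G^\star$ in the definition of $\Delta$ gives

$$1-\sum_ip_i\le t.\tag{3}$$

Let $H$ be the set of indices $i$ such that $x_i$ is within $2\alpha$ of a point of $Y$. Given $Y$, indices belong to $H$ independently, each with probability at most $nq$. Hence

$$\Pr[|H|>\theta n]\le2^n(nq)^{\theta n}=2^ne^{-5n}\le e^{-4n}.\tag{4}$$

For $I\subseteq[n]$, let $D_I=(G^\star)^{-1}(U(S^I))$. If $S$ is separated, the triangle inequality gives

$$A_i\subseteq D_I\ \text{ for }i\in I,\qquad A_i\cap D_I=\emptyset\ \text{ for }i\notin I\cup H.\tag{5}$$

**Step 1: the cells have nearly equal masses.** Define

$$T_I=T\cap\Big\{\sum_{i\in I}(p_i-1/n)>t+\theta\Big\}.$$

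Suppose $(S,Z)\in T_I$ and $|H|\le\theta n$. Every training latent vector lies in a cell, so (5) gives

$$P(D_I)-P_Z(D_I)\ge\sum_{i\in I}p_i-\frac{|I|+|H|}n>t.$$

Since $G^\star\in\mathcal G$, it follows that $\Delta(S^I,Z)>t$, and so $(S^I,Z)\notin T_I$. Lemma A.1 with $\omega=Z$, together with (4), now gives $\Pr[\bigcup_IT_I]\le2^ne^{-2n}\le e^{-n}$.

Let $T'=T\setminus\bigcup_IT_I$. Then $\Pr[T]\le\Pr[T']+e^{-n}$. On $T'$,

$$\sum_i(p_i-1/n)_+\le t+\theta,\qquad\sum_i|p_i-1/n|\le3t+2\theta,\tag{6}$$

where the second inequality follows from the first and (3).

**Step 2: a small error forces small fluctuations on a ghost sample.** Let $Z'$ be a fresh latent sample of size $m$. Define

$$T''=\{(S,Z)\in T',\ \Delta(S,Z')\le t\},\qquad\Phi=\sum_i\big(P_{Z'}(A_i)-p_i\big)_+.$$

The event $T''$ holds whenever both $(S,Z)$ and $(S,Z')$ lie in $T'$. Conditioning on $S$ and using Jensen's inequality gives $\Pr[T'']\ge\Pr[T']^2$.

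Put $s=4\sqrt{(t+\theta)/r}$ and

$$T''_I=T''\cap\Big\{\sum_{i\in I}\big(P_{Z'}(A_i)-p_i\big)>t+s\Big\}.$$

Condition on any $(S,Y,Z)$ with $(S,Z)\in T'$ and $|H|\le\theta n$. This fixes the set $R=D_I\setminus\bigcup_{i\in I}A_i$. By (3), (5) and (6),

$$P(R)\le\Big(1-\sum_ip_i\Big)+\sum_{i\in H}p_i\le2(t+\theta).$$

By the binomial lower-tail bound in Lemma B.2, the inequality $P_{Z'}(R)-P(R)\ge-s$ fails with probability at most $\exp(-ms^2/(4(t+\theta)))=e^{-4n}$.

If this inequality and $T''_I$ both hold, then $P_{Z'}(D_I)-P(D_I)>t$. Hence $\Delta(S^I,Z')>t$, and so $(S^I,Z,Z')\notin T''_I$. Adding the failure probability (4) and applying Lemma A.1 with $\omega=(Z,Z')$, we get

$$\Pr[T'',\ \Phi>t+s]=\Pr\Big[\bigcup_IT''_I\Big]\le2^n\sqrt{2e^{-4n}}\le e^{-n}.\tag{7}$$

**Step 3: the fluctuations are large.** Fix $\gamma\in(0,1/2]$ and define

$$b=\inf_{|np-1|\le\gamma}\frac{\mathbb E(\mathrm{Bin}(m,p)-mp)_+}{\sqrt r}.$$

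Condition on $(S,Z)\in T'$. By (6), at most $n(3t+2\theta)/\gamma$ cells have $|np_i-1|>\gamma$. Each remaining cell contributes at least $b\sqrt r/m$ to the conditional mean of $\Phi$. Suppose that, for some $u\in(0,1/2]$,

$$\Big(1-\frac{3t+2\theta}\gamma\Big)b\ \ge\ a+4\sqrt{t+\theta}+u.\tag{8}$$

Then that mean is at least $t+s+u/\sqrt r$. Replacing one point of $Z'$ changes $\Phi$ by at most $1/m$. McDiarmid's inequality therefore bounds the conditional probability of $\Phi\le t+s$ by $e^{-2u^2n}$. Combining this with (7) and Step 1,

$$\Pr[T]\le e^{-n}+\sqrt{e^{-n}+e^{-2u^2n}}\le3e^{-u^2n}.$$

It remains to verify (8).

For (a), take $\gamma=1/2$, $a=10^{-4}$ and $u=0.03$, and require $\theta\le10^{-4}$. Since $n\ge3$, the binomials defining $b$ have variance at least $r/4$. Lemma B.1 gives $b\ge1/(4\sqrt7)$. The left side of (8) then exceeds $0.09$, and the right side is below $0.09$.

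For (b), take $\gamma=\epsilon/2$, $a=(1-\epsilon)/\sqrt{2\pi}$ and $u=\epsilon/6$. The variances are at least $(1-\gamma)(1-2/n)r$. As $\min\{n,r,\Lambda\}\to\infty$, we have $t,\theta\to0$, and Lemma B.1 gives

$$\liminf b\ge\sqrt{\frac{1-\gamma}{2\pi}}\ge\frac{1-\epsilon/2}{\sqrt{2\pi}}>a+u.$$

Thus (8) holds once $\min\{n,r,\Lambda\}\ge C_\epsilon$. □

### A.3 Proof of Theorem 2.2

We show that an adequate network must be large, and then that a large network can switch copying on and off independently in many regions. Define $V_0=Wd$ if $L=1$, and $V_0=W^2L^2$ if $L\ge2$.

**Lemma A.2.** *In the network setting, an adequate architecture has $W\ge d/400$ and $V_0\ge c\kappa nd$.*

*Proof.* Choose $j_1,\dots,j_n$ uniformly from $[m]$, independently of each other and of $(S,Z)$. Given a fit, the probability that $j_i\in J_i$ for every $i$ is $n^{-n}$. The vectors $z_{j_i}$ are independent of $S$. By averaging, there are fixed $w_1,\dots,w_n\in\mathbb R^K$ such that

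$$\Pr_S\big[\exists G\in\mathcal N(W,L):\ G(w_i)\in B(x_i)\text{ for all }i\big]\ge\tfrac12n^{-n}.\tag{9}$$

Let $k=\lceil\sqrt d/\alpha\rceil$. The *pattern* of $G$ records whether each coordinate of each $G(w_i)$ exceeds each of the thresholds $-1+2l/k$, $1\le l<k$. It consists of $M$ comparisons, where $nd\le M\le nde^\lambda$. Let $N$ be the number of patterns that the architecture realizes.

Clipping $G(w_i)$ to the cube does not increase its distance from $x_i$. The pattern determines a grid cell containing the clipped point, and this cell has circumradius $\sqrt d/k\le\alpha$. A single pattern therefore confines each $x_i$ to a fixed ball of radius $2\alpha$, and accounts for probability at most $q^n$ in (9). Using (2), $\ln n\le d$ and $\lambda\ge4.6$, we obtain

$$\ln N\ge n\Lambda-\ln2\ge nd(\lambda-2.42)-\ln2\ge0.4\,nd\lambda.\tag{10}$$

We now bound $N$ from above in two ways. First, the $n\times d$ output matrix has rank at most $W+1$. Its entries are thus quadratic polynomials in $(W+1)(n+d)\le4Wn$ variables. If $\xi=4W/d$ were at most $0.01$, Lemma B.3 would give

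$$\ln N\le\ln2+\xi nd\big(\lambda+\ln(4e/\xi)\big)\le\ln2+nd(0.01\lambda+0.08),$$

contradicting (10). Hence $W\ge d/400$.

Second, the network has $Q=W(K+1)+(L-1)W(W+1)+d(W+1)$ parameters. Since $K\le d\le400W$, we have $QL\le CV_0$. If $V_0\ge nd$, there is nothing left to prove. Otherwise $WL\le n^2$, and the two parts of Lemma B.3 give

$$N\le\big(2(2enWL)^Q\big)^L\cdot2\big(2eM(L+1)\big)^Q.$$

Thus $\ln N\le CV_0\max\{\ln n,\lambda\}$. Comparing this with (10) proves the lemma. □

Since $d\ge\ln n$ and $n\ge C$, we may now assume that $W$ exceeds any given universal constant. Also $\kappa d\ge1$, so $V_0\ge cn$. Write $\rho$ for the ReLU, and let $E_i=[i-\frac23,i-\frac13]$.

**Lemma A.3.** *Let $W\ge C$ and $L\ge2$. Let $V\le cW^2L^2$ be a positive integer, $I\subseteq[V]$, and $\eta\in(0,1/3)$. There is a network $f:\mathbb R\to[0,\infty)$ with $L$ hidden layers of width $W$ such that:*

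- *$f\ge1$ on $E_i$ for every $i\in I$;*
- *$f(y)=0$ whenever $y\notin\bigcup_{i\in I}(i-1,i)$ and $y$ is at distance at least $\eta$ from the integers.*

*Proof.* Extra layers can copy a nonnegative value, so it suffices to use at most $L$ layers.

Suppose $L<30$. Let $k=\lfloor W/4\rfloor$, so that $V\le k^2$ when $c$ is small. For each $b\in[k]$, define a function $g_b$ as follows. On the block $(ak,(a+1)k)$, where $0\le a<k$, set

$$g_b(y)=\begin{cases}3(y-ak-b+1)&\text{if }ak+b\in I,\\0&\text{otherwise.}\end{cases}$$

Set $g_b=0$ outside $[0,k^2]$. Make it continuous by linear interpolation across the $\eta$-neighborhoods of $0,k,\dots,k^2$. All the $g_b$ vanish near $-\infty$ and have their kinks among the same $2k+2$ points. They are therefore linear combinations of one layer of $2k+2\le W$ units.

The trapezoid $\chi(y)=\rho(y)-\rho(y-1)-\rho(y-2)+\rho(y-3)$ is nonnegative, equals $1$ on $[1,2]$, and vanishes outside $(0,3)$. So $f=\sum_b\chi\circ g_b$ has the required properties. Its second layer has $4k\le W$ units.

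Now suppose $L\ge30$. Let $\psi(y)$ be the distance from $y$ to the complement of $\bigcup_{i\in I}(i-1,i)$. Apply Lemma B.4, rescaled to $[0,V]$, with $N=\lfloor W/81\rfloor-1$ and $M=\lfloor(L-18)/12\rfloor$. For small $c$, this gives a network $\phi$ with at most $L-2$ hidden layers such that

$$|\phi-\psi|\le19V/(NM)^2\le1/9\quad\text{on }[0,V].$$

We have $\psi\ge1/3$ on $E_i$ for $i\in I$, and $\psi(0)=\psi(V)=0$. Hence

$$f(y)=\rho\big(9\phi(\rho(y)-\rho(y-V))-1\big)$$

has the required properties. □

**Switching regions on and off.** Fix $S$. Choose a unit vector $v$ and a point $x^*\in S$ with $\langle x^*,v\rangle>\langle x,v\rangle$ for every $x\in S$ different from $x^*$. We construct $V\ge cV_0$ disjoint regions, each of mass at least $c/V$ and all inside $\{0\le z^{(1)}\le1\}$, with the following property. For every subfamily of regions, some generator produces copies throughout the regions in the subfamily and nowhere in the other regions. The mass bounds will hold because the latent coordinates are independent, with densities between $0.24$ and $0.5$ on $[0,1]$.

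If $L\ge2$, take the largest $V$ allowed by Lemma A.3, and use the regions $\{Vz^{(1)}\in E_i\}$ for $i\in[V]$. Consider

$$G(z)=x^*+2\alpha f(Vz^{(1)})v.$$

On regions with $i\notin I$, this generator outputs $x^*$. On regions with $i\in I$, it satisfies $\langle G(z)-x,v\rangle\ge2\alpha$ for all $x\in S$, so it produces no copies.

If $L=1$, put $k_1=\lfloor W/4\rfloor$ and $k_2=\min\{k_1,d-1\}$. Use the regions

$$\{k_1z^{(1)}\in E_i,\ k_2z^{(2)}\in E_j\},\qquad i\in[k_1],\ j\in[k_2].$$

There are $V=k_1k_2\ge cWd$ of them, because $W\ge d/400$. Let $e_1,\dots,e_{k_2}$ be orthonormal vectors orthogonal to $v$. Given signs $\varepsilon_{ij}\in\{\pm1\}$ and a small $\eta>0$, define

$$\beta=\sqrt{\alpha^2-\eta^2(k_2+1)},\qquad a_i=\beta v-\eta\sum_l\varepsilon_{il}e_l,\qquad b_j=\eta e_j.$$

Let $a(\cdot)$ equal $a_i$ on $E_i$, and let $b(\cdot)$ equal $b_j$ on $E_j$. Interpolate linearly between consecutive intervals and extend by constants at the ends. The generator

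$$G(z)=x^*+a(k_1z^{(1)})+b(k_2z^{(2)})$$

uses at most $2k_1+2k_2\le W$ hidden units. On region $(i,j)$,

$$\|G(z)-x^*\|^2=\alpha^2-2\eta^2\varepsilon_{ij}.$$

For small $\eta$, we also have $\langle G(z)-x,v\rangle=\beta+\langle x^*-x,v\rangle>\alpha$ for every datapoint $x\ne x^*$. So $G$ produces copies on this region exactly when $\varepsilon_{ij}=1$.

**The lower bound.** Name the regions $F_1,\dots,F_V$, and let $F_0$ be the complement of their union. For each $I\subseteq[V]$, fix a generator that produces copies on exactly the regions indexed by $I$, and let $D_I$ be the set of all latent vectors on which it produces a copy.

Condition on which of $F_0,\dots,F_V$ contains each $z_j$, and take $I=\{i\ge1:P_Z(F_i)>P(F_i)\}$. The points in $F_0$ have conditional law $P(\cdot\mid F_0)$. The conditional mean of $P_Z(D_I)-P(D_I)$ is therefore

$$\sum_{i\ge1}\big(P_Z(F_i)-P(F_i)\big)_++P(D_I\mid F_0)\big(P_Z(F_0)-P(F_0)\big).$$

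For $i\ge1$ we have $c/V\le P(F_i)\le1/2$, so the count in $F_i$ has variance at least $cm/V$. Lemma B.1 gives

$$\mathbb E\Delta\ge c\min\{1,\sqrt{V/m}\}-\frac1{2\sqrt m}.$$

Since $\min\{m,V\}\ge cn$ and $n\ge C$, the last term can be absorbed into the first. Replacing one latent vector changes $\Delta$ by at most $1/m$. By McDiarmid's inequality, $\Delta\ge\frac12\mathbb E\Delta$ except with probability $e^{-c\min\{m,V\}}\le e^{-cn}$. Finally, Lemma A.2 gives $V\ge c\kappa nd$.

**The upper bound.** Sort $Z$ by first coordinate and split it into $n$ consecutive blocks of size $r$. Map block $i$ to $x_i$ and interpolate linearly between blocks. This fits $(S,Z)$ with $2(n-1)$ hidden units.

The class $\mathcal N(2n,1)$ has $Q\le Cnd$ parameters. Fix $M$ inputs. On each piece of the partition in Lemma B.3, the $Mn$ quantities $\|G(w)-x_i\|^2-\alpha^2$ are polynomials of degree at most $4$ in the parameters. There are thus at most $4(8eMn)^{2Q}$ patterns of copies and non-copies. If the inputs are shattered, this number is at least $2^M$, which forces $M\le CQ\ln(Qn)\le Cnd\ln n$. The VC bound in Lemma B.2 completes the proof. □

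### A.4 Proof of Theorem 2.3

Let $V$ be the minimum of $m$ and the largest integer allowed in Lemma A.3. By Lemma A.2, $V\ge c\min\{m,\kappa nd\}\ge cn$.

The slabs $\{mz^{(1)}\in(i-1,i)\}$, $i\in[V]$, have total mass at most $V/(2m)$. By Bernstein's inequality, they contain at most $3V/4$ training latent vectors, except with probability $e^{-cV}$. In that case, the set $I$ of empty slabs has size at least $V/4$.

Almost surely, no $mz_j^{(1)}$ is an integer. Taking $\eta$ small enough in Lemma A.3, we get a network $f$ with $f(mz_j^{(1)})=0$ for every $j$. If $G^\star\in\mathcal N(W,L)$ fits $(S,Z)$, then so does

$$G_\Gamma(z)=G^\star(z)+\Gamma f(mz^{(1)})v$$

for every $\Gamma>0$ and every unit vector $v$. This generator lies in $\mathcal N(2W,L)$.

The set $\{mz^{(1)}\in\bigcup_{i\in I}E_i\}$ has mass at least $\frac V4\cdot\frac{0.24}{3m}=\frac V{50m}$. On this set, $\|G_\Gamma(z)\|\to\infty$ pointwise as $\Gamma\to\infty$. Since $U(S)$ is bounded, dominated convergence gives $\Pr_z[G_\Gamma(z)\notin U(S)]\ge V/(100m)$ for large $\Gamma$. □

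### A.5 Proof of Proposition 3.1

All generators below depend only on the first latent coordinate. After applying its distribution function, we may take this coordinate to be uniform on $[0,1]$.

**(a)** Take all step functions with at most $n$ pieces. Sorting $Z$ into consecutive blocks gives a fit. Every set $G^{-1}(U(S))$ is a union of at most $n$ intervals. Such unions have VC dimension $2n$, so Lemma B.2 gives the bound.

**(b)** Put $\beta=2\sqrt{\ln n/r}=o(1)$. Divide $[0,1]$ into $n$ fixed *cores* of length $(1-\beta)/n$ and one *reservoir* of length $\beta$. Take all generators that are constant on each core and have at most $n$ constant pieces on the reservoir.

By Bernstein's inequality, the probability that some core contains more than $r$ training vectors is at most $ne^{-\beta^2r/2}=1/n$. Otherwise, map core $i$ to $x_i$, and cut the reservoir into intervals that supply each datapoint with its missing vectors. This fits any $S$.

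Let $\nu_i$ be the value of $P_Z-P$ on core $i$. A union of cores has discrepancy at most $\frac12\sum_i|\nu_i|+\frac12|\sum_i\nu_i|$. By Lemma B.1, this has mean at most

$$(1+o(1))\sqrt{n/(2\pi m)}+m^{-1/2}.$$

Given that the reservoir contains $N$ points, Lemma B.2 bounds the mean of its largest contribution by $C\sqrt{nN}/m+|N/m-\beta|$. Averaging over $N$ gives at most $C\sqrt{\beta n/m}+m^{-1/2}=o(\sqrt{n/m})$. Finally, by McDiarmid's inequality, $\sup_S\Delta$ is within $n^{1/4}/\sqrt m$ of its mean with probability $1-o(1)$.

**(c)** Restrict the class in (a) to generators for which $G^{-1}(U(S_0))$ is an initial interval, possibly empty. Any $S$ can still be fitted, by assigning the first blocks to those of its points that lie in $U(S_0)$. Initial intervals have VC dimension $1$, so $\mathbb E\Delta(S_0,Z)\le C/\sqrt m$. □

## B Useful Lemmas

This section collects the standard facts used above.

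**Lemma B.1.** *If $X$ is a centered binomial variable with variance $\sigma^2$, then*

$$\mathbb EX_+\ge\frac{\sigma^2}{2\sqrt{3\sigma^2+1}}\ge\frac14\min\{\sigma,\sigma^2\}.$$

*Moreover, $\mathbb EX_+/\sigma\to1/\sqrt{2\pi}$ along every sequence with $\sigma\to\infty$.*

*Proof.* We have $\mathbb EX_+=\frac12\mathbb E|X|$ and $\mathbb EX^4\le3\sigma^4+\sigma^2$. Hölder's inequality gives $\mathbb E|X|\ge\sigma^3/(\mathbb EX^4)^{1/2}$, which proves the bounds. The limit follows from the Lindeberg central limit theorem, since variables with unit second moment are uniformly integrable. □

**Lemma B.2** (concentration).

- *(Chernoff, Bernstein.) If $X$ is binomial with mean at most $\mu$, then for $y>0$,*
$$\Pr[X\le\mathbb EX-y]\le e^{-y^2/(2\mu)},\qquad\Pr[X\ge\mathbb EX+y]\le e^{-y^2/(2\mu+2y/3)}.$$
- *(McDiarmid.) Suppose a function of $m$ independent variables changes by at most $1/m$ when one variable is replaced. Then each one-sided deviation of size $y$ from its mean has probability at most $e^{-2my^2}$.*
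- *([14, Theorem 8.3.23].) A family of sets of VC dimension $V\ge1$ satisfies $\mathbb E\sup_D|P_Z(D)-P(D)|\le C\sqrt{V/m}$.*

**Lemma B.3** ([1, Theorem 8.3]; [3]). *Let $f_1,\dots,f_M$ be polynomials of degree at most $D\ge1$ in $Q\le M$ variables. The vector $(\mathbf 1[f_i>0])_i$ takes at most $2(2eMD/Q)^Q$ values. In particular, it takes at most $2(2eMD)^Q$ values, and this weaker bound also holds for $Q>M$.*

*Consequently, if $\mathcal N(W,L)$ has $Q$ parameters and $M$ inputs are fixed, the parameter space splits into at most $(2(2eMWL)^Q)^L$ pieces, on each of which all outputs are polynomials of degree at most $L+1$ in the parameters.*

The second statement follows by fixing the activation signs one layer at a time. Once the earlier layers are fixed, the $MW$ preactivations in layer $l$ are polynomials of degree at most $l$.

**Lemma B.4** ([11, Theorem 1.1], in dimension one with $p=\infty$). *For all positive integers $N,M$, every $1$-Lipschitz function on $[0,1]$ is uniformly within $19/(NM)^2$ of a ReLU network of width at most $81(N+1)$ with at most $12M+16$ hidden layers.*
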